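# The Price of Listing the Outliers in One-Round Distributed Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-median/means with $t$ outliers when the data are split at random among $s$ sites, each of which sends one message to a coordinator. About $sk+t$ points of communication are known to suffice for finding good centers. We ask how much is needed if the coordinator must also list the points that it discards. With exactly $t$ outliers the answer is $\Theta(kt)$, provided $t\ge s\log n$. With $(1+\epsilon)t$ outliers it depends on whether the sites share random bits: it is $\tilde\Theta(sk+t)$ if they do, and $\tilde\Theta(sk+k^{1-1/s}t)$ if they do not. We also determine the cost for adversarial partitions and, for private coins, the savings from extra centers. The protocols run in polynomial time. The lower bounds hold on the line, for every approximation ratio and for arbitrary messages.

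## 1 Introduction

Outliers are removed from a dataset for two reasons: they distort the clustering, and someone may want to inspect them. For the first purpose it is enough to compute good centers. For the second we need the discarded points themselves. On a single machine the two tasks are the same, since the outliers are the points farthest from the centers. In this paper we show that they differ sharply once the data have been summarized and cannot be consulted again.

Let $X\subset\mathbb R^d$, and let $z=1$ for the median objective and $z=2$ for the means objective. The cost of a set of centers $C$ with a set of outliers $O\subseteq X$ is $\sum_{p\in X\setminus O}d(p,C)^z$. We write $\mathsf{OPT}$ for the least cost with $|C|\le k$ and $|O|\le t$.

**Definition 1 (Listing protocol).** An *$(\alpha,g,b)$-listing protocol* outputs, with probability at least $2/3$, at most $k+g$ centers and the coordinates of a set $O\subseteq X$ of at most $bt$ points, such that the cost is at most $\alpha\cdot\mathsf{OPT}$.

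**Computation Model.** The set $X$ has at most $n$ points, whose pairwise distances lie in $[1,\Delta]$. It is partitioned into $A_1,\dots,A_s$, either adversarially or by sending each point to an independent, uniformly random site. Site $i$ sees $A_i$ and sends one message to the coordinator, who produces the output. All parties know $n$, $\Delta$ and $s,k,t\le n$. The coins are either *shared* by all parties or *private*.

Success probability and expected total communication are taken over the coins and the random partition, for the worst input. A point or a number costs one unit. For integer points on the line, which are all that the lower bounds use, a unit is $\Theta(\log(n\Delta))$ bits and messages are arbitrary prefix-free strings. The notation $\tilde O$ hides factors polynomial in $\log(n\Delta)$ and $1/\epsilon$.

**Our Contributions.** Chen, Sadeqi Azer and Zhang [CAZ18] gave a private-coin protocol in this model, with communication $O(sk\log n+t)$ for random partitions and $O(s(k\log n+t))$ for adversarial ones. Identifying the global outliers is one of their stated goals, and their experiments measure how many outliers survive in the summaries.

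However, their second-level clustering may discard a weighted representative. This determines $O$ only implicitly, because the coordinator never receives the points that the representative stands for. We ask whether a better summary of the same size would let the coordinator list $O$. Table 1 gives the answer.

| Partition | Outliers listed | Coins | Communication |
|---|---|---|---|
| random | $(1+\epsilon)t$ | shared | $\tilde\Theta(sk+t)$ |
| random | $(1+\epsilon)t$ | private | $\tilde\Theta(sk+k^{1-1/s}t)$ |
| random | $t$ | either | $\Theta(kt)$ |
| adversarial | $t$ or $(1+\epsilon)t$ | either | $\Theta(skt)$ |

*Table 1: Constant-factor approximation with $k$ centers, for fixed $\epsilon\in(0,1]$, $s\ge4$ and $t\ge s\log n$. The last assumption is also made in [CAZ18].*

The results have three consequences.

1. The guarantee of [CAZ18, Theorem 2] cannot be met with an explicit list of outliers when $k$ and $t/(s\log n)$ are large (Theorem 4).
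2. Its communication bound is recovered, up to logarithmic factors, with $\epsilon t$ extra outliers and shared coins (Theorem 1). Neither relaxation suffices alone. With private coins, no constant factor of extra outliers is enough (Theorem 3).
3. The bound is also recovered with $2k$ centers. With $g$ extra centers the term $kt$ becomes $kt/(g+1)$ (Theorem 2). This is optimal for private coins when $s\ge\log k$, $g\le k/2$ and $t$ is large (Theorem 3).

To see the difficulty, consider $k+1$ distant clusters of roughly $t$ points each. One cluster must be discarded, and every site must send its part of that same cluster. The sites have only noisy estimates of the cluster sizes, so they must break near-ties consistently without communicating. We show that shared coins allow this on arbitrary data, and that with private coins there is a topological obstruction.

Our results are theoretical. We report no experiments and have not optimized the logarithmic factors.

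**Related Work.** Clustering with outliers was introduced by Charikar et al. [CKMN01]. Guha, Li and Zhang [GLZ17] obtained communication $\tilde O(sk+t)$ with two rounds. Guo and Li [GL18] and Grunau and Rozhoň [GR22] removed the dependence on $t$ by discarding $(1+\epsilon)t$ points without reporting them. As [GL18] note, the sites can recognize their outliers once the solution is sent back to them, so our question is specific to one round. The lower bounds we know of are at most of order $sk+t$ [CSWZ16, ABB+19, GL18].

Ranking points by nearest-neighbor distance goes back to [RRS00]. Im et al. [IQM+20] showed that a density filter removing $O(kt)$ points suffices for $k$-means with outliers. Jiang and Zhou [JZ26] remove only $t$ points when all optimal clusters are sufficiently larger than $t$. Theorem 2 adapts this idea. The main algorithmic task here is to get below $kt$ with no assumption on cluster sizes. For this we use the hashing of [DIIM04] and coordinated sampling with probability inversely proportional to rank, in the spirit of [Coh97]. Geometric hashing was applied to robust coresets in [JL25].

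The exponent $1-1/s$ also occurs for the Index Coordination problem [GKRW06, MRV26], and our combination of a product bound with the AM–GM inequality has a counterpart in [MRV26]. In that problem one player holds the set of valid answers. Here all sites see identically distributed data, and the hard distribution must be chosen to suit the protocol. We find it by the topological method developed for list replicability [DPVV23, CCMY24], using Gale's lemma as in [Bár78].

## 2 Preliminaries

Table 2 collects our notation. Logarithms are binary, and $n$ exceeds a large constant.

| Symbol | Meaning |
|---|---|
| $B(y,\rho)$ | $\{p\in X: d(p,y)\le\rho\}$ |
| $C^*,O^*$ | a fixed optimal solution |
| $\lambda$ | $30\ln n$ |
| $\gamma$ | the ratio, at most $n$, of a centralized algorithm with $k$ centers and $t$ outliers; $\gamma=O(1)$ is possible in polynomial time [KLS18] |

*Table 2: Notation.*

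**Lemma 1 (Typical partitions).** *Fix $\eta\in(0,1]$. With probability $1-1/n$, a random partition satisfies*
$$|Y\cap A_i|\le 2|Y|/s+\lambda, \tag{1}$$
$$\big|\,s|Y\cap A_i|-|Y|\,\big|\le\eta\max\{|Y|,\ s\lambda/\eta^2\} \tag{2}$$
*for all $i$ and all sets $Y\subseteq X$ of the following forms: $O^*$; $\{p:d(p,C^*)>\rho\}$; $B(p,\rho)$ with $p\in X$; and $\{p:|B(p,\rho)|\le x\}$.*

*Proof:* There are $O(n^3)$ such sets, and they depend only on $X$. By Bernstein's inequality, (2) fails for a given $Y$ and $i$ with probability at most $2e^{-\lambda/3}=2n^{-10}$. The same bound with $\eta=1$ gives (1). Now take a union bound. $\square$

In the upper bounds we assume that a random partition is typical in this sense. Both of our protocols include ordinary two-level clustering [GMM+03, CAZ18], in the following form.

**Lemma 2 (Reference solution).** *The sites can send $O(sk+s\log n+t)$ units for a random partition, or $O(s(k+t))$ for an adversarial one, so that the following holds. The coordinator obtains a set $C_0$ of at most $k$ centers, a number $V=O(\gamma)\mathsf{OPT}$, and the sizes $|X_c|$ in a partition $X=O_0\cup\bigcup_{c\in C_0}X_c$ with $|O_0|\le t$ and*
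$$\mathsf{OPT}\le\sum_{c\in C_0}\sum_{p\in X_c}d(p,c)^z\le V.$$

*Proof:* Let $t_0=\lceil 2t/s+\lambda\rceil$, or $t_0=t$ in the adversarial case, so that $|O^*\cap A_i|\le t_0$. Each site runs a constant-factor algorithm with $k+t_0$ centers from $A_i$ and no outliers [JV01]. It sends the centers, their weights and the cost. The local costs sum to some $V_1=O(\mathsf{OPT})$, as is seen by giving each point of $O^*$ its own center.

Let $Q$ be the multiset obtained by moving every point to its local center. Since $(a+a')^z\le2(a^z+a'^z)$, the optimum of $Q$ is at most $2(V_1+\mathsf{OPT})$. The coordinator runs the $\gamma$-approximation on $Q$ and gets centers $C_0$ with cost $V_2$. Assign or discard each point of $X$ as its copy in $Q$ is assigned or discarded, and put $V=2(V_1+V_2)$. $\square$

If $|X|\le k+t$, then $Q=X$ and the coordinator solves the problem directly. We therefore assume $|X|>k+t$, which implies $V\ge\mathsf{OPT}\ge1/2$. Define
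$$Z(\rho)=O_0\cup\bigcup_{c\in C_0}\{p\in X_c:d(p,c)>\rho\}.$$
This set contains every point farther than $\rho$ from $C_0$, and $|Z(\rho)|\le t+V/\rho^z$.

A *farthest-first traversal* [Gon85] orders a set by repeatedly taking the point farthest from those already taken.

**Lemma 3.** *Suppose $T\ge t+V/r^z$. Let $T_0=\lceil2T/s+\lambda\rceil$ for a random partition and $T_0=\lceil T\rceil$ for an adversarial one. Then for every site $i$:*

*(a) for any $m\ge 1$, at most $km+T_0$ points $p\in A_i$ have $|B(p,2r)\cap A_i|<m$;*

*(b) for any $U\subseteq A_i$, every point of $U$ is within $2r$ of one of the first $k+T_0$ points of a farthest-first traversal of $U$.*

*Proof:* At most $T$ points are farther than $r$ from $C^*$. Hence all but $T_0$ points of $A_i$ lie in $k$ balls of radius $r$. If one of these balls contains a point as in (a), it contains fewer than $m$ points of $A_i$. This proves (a). If (b) failed, $A_i$ would contain $k+T_0+1$ points at pairwise distances above $2r$, and two of them would lie in the same ball. $\square$

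**Lemma 4 (Hashing, after [DIIM04]).** *Let $R>0$, $q\ge1$, $J=\lceil4\log n\rceil$ and $\Gamma=600qJ\sqrt{2\ln n}$. There is a random map $h$ on $\mathbb R^d$ such that:*

*(a) on any set of at most $n$ points in a ball of radius $3R/\Gamma$, the map $h$ is constant with probability at least $1-1/(100q)$;*

*(b) if $d(p,p')\ge2R$, then $\Pr[h(p)=h(p')]\le n^{-4}$.*

*Proof:* Let $h(p)=(\lfloor(\langle a_j,p\rangle+b_j)/R\rfloor)_{j\le J}$, where the $a_j$ are standard Gaussian vectors, the $b_j$ are uniform in $[0,R)$, and all are independent. In (a), the image of the set under $\langle a_j,\cdot\rangle$ has expected width at most $6R\sqrt{2\ln n}/\Gamma$. So coordinate $j$ is nonconstant with probability at most $6\sqrt{2\ln n}/\Gamma=1/(100qJ)$. In (b), agreement in coordinate $j$ requires $|\langle a_j,p-p'\rangle|<R$, which has probability below $1/2$. $\square$

The lower bounds use three known facts.

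**Lemma 5 (Information).** *If an event has probability $p$ under the joint law of $(Y,M)$, and probability at most $2^{-a}$ under the product of the marginals, then $I(Y;M)\ge pa-1$. If $Y_1,Y_2,\dots$ are independent, then $\sum_jI(Y_j;M)\le H(M)$, and $H(M)\le\mathbf E|M|$ for a prefix-free message $M$.*

The first statement is the data processing inequality applied to the indicator of the event.

**Lemma 6 ([Gal56]).** *For integers $a\ge0$ and $h\ge1$, there are $a+2h$ points on the sphere $\mathbb S^a$ such that every open hemisphere contains at least $h$ of them.*

**Lemma 7 ([Fan52]; see [CCMY24, Section 2.1]).** *Let closed sets $\mathcal F_1,\dots,\mathcal F_K$ cover $\mathbb S^a$, none of them containing an antipodal pair. Then some point belongs to $\mathcal F_j$ for at least $(a+2)/2$ indices $j$.*

## 3 Summaries That Contain the Outliers

### 3.1 The Algorithm

Each site ranks its points by local density and sends the $j$-th sparsest with probability proportional to $1/j$. The random choices are tied to locations by hashing, so that a tight cluster tends to be sent whole. The coordinator then repairs the reference solution. It opens centers on the groups of outliers that it did not receive, and pays for them by closing equally many centers with small clusters.

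We treat both kinds of coins together. With shared coins, let $q=1$: all sites use the same hash function and labels. With private coins, let $q=s$: each site draws its own. Take $\Gamma$ from Lemma 4, and put
$$\eta=\frac{\epsilon}{10(3+\log n)},\qquad \tau=\frac{s\lambda}{\eta^2},\qquad T=2\Gamma^2t,\qquad T_0=\lceil2T/s+\lambda\rceil,$$
$$L=6T/\eta+s\lambda,\qquad \ell=5L/s,\qquad \ell_0=k\lceil2\tau/s\rceil+T_0,\qquad\kappa=k^{1-1/q}.$$
Note that $L\ge10^6t$.

> **Algorithm 1: Site $i$**
>
> 1. Send the message of Lemma 2.
> 2. For each power of two $R\in[1/(2n),\,n^3\Delta/\epsilon]$, with $r=R/\Gamma$:
>    - Draw $h$ from Lemma 4, and give each hash value an independent uniform label in $[0,1]$. Let $u(p)$ be the label of $h(p)$.
>    - Sort $A_i$ by increasing $|B(p,2r)\cap A_i|$. Let $\mathrm{rank}(p)$ be the position of $p$.
>    - Send $S_i=\{p\in A_i:\mathrm{rank}(p)\le\ell_0\text{ or }u(p)\le\kappa\ell/\mathrm{rank}(p)\}$.
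>    - Send the first $k+T_0$ points of a farthest-first traversal of $A_i\setminus S_i$, called *probes*.

> **Algorithm 2: Coordinator**
>
> 1. Compute $C_0$, $V$ and the sizes $|X_c|$. Let $R$ be the least power of two with $R^z\ge V/(\epsilon t)$. Use only the messages for this $R$, and put $S=\bigcup_iS_i$.
> 2. Among the probes farther than $2R$ from $C_0$, choose a maximal set $G$ with pairwise distances above $4r$.
> 3. Join two centers of $C_0$ if they are within $6R$. Call a center with no neighbor *isolated*. Two-color a spanning forest of the remaining centers, so that each has a neighbor of the other color.
> 4. Call an isolated center *free* if no probe is within $2R$ of it. Call $D\subseteq C_0$ *admissible* if $|D|=|G|$ and $D$ consists of free centers and centers of one color. Choose an admissible $D$ minimizing $\sum_{c\in D}|X_c|$, and fail if there is none.
> 5. Output $C=(C_0\setminus D)\cup G$ and $O=\{p\in S:d(p,C)>9R\}$.

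Step 4 needs only one sort for each color.

### 3.2 The Analysis

**Theorem 1.** *For a random partition and $\epsilon\in(0,1]$, there is an $(O(\gamma/\epsilon),0,1+\epsilon)$-listing protocol with communication $\tilde O(sk+t)$ using shared coins, and one with communication $\tilde O(sk+k^{1-1/s}t)$ using private coins. Both run in polynomial time, apart from one call to the $\gamma$-approximation.*

We will find a threshold $y$ such that each opened center saves at least $y$ outliers (Lemma 9) and each closed center creates at most $(1+\epsilon)y$ (Lemma 10).

Fix a typical partition and the reference solution. This fixes $R$ and $r$, and leaves the hash functions and labels random. We have
$$|Z(R)|\le(1+\epsilon)t,\qquad |Z(r)|\le t+V/r^z\le T,$$
so Lemma 3 applies. Define the *density* $f(p)=|B(p,2r)|$, and let $F(x)=|\{p\in X:f(p)\le x\}|$.

**Lemma 8 (Ranks).** *If $f(p)\le\tau$, then $p\in S$. If $x\ge\tau$ and $f(p)\le x$, then $\mathrm{rank}(p)\le2F((1+3\eta)x)/s+\lambda$.*

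*Proof:* Let $p\in A_i$. If $f(p)\le\tau$, then $|B(p,2r)\cap A_i|<2\tau/s$ by (2). The same bound holds for all points preceding $p$, so $\mathrm{rank}(p)\le\ell_0$ by Lemma 3(a).

Now let $f(p)\le x$ with $x\ge\tau$. By (2), every $p'\in A_i$ with $\mathrm{rank}(p')\le\mathrm{rank}(p)$ satisfies $s|B(p',2r)\cap A_i|\le(1+\eta)x$. Applying (2) to $p'$ gives
$$f(p')\le\max\Big\{\tau,\ \tfrac{1+\eta}{1-\eta}x\Big\}\le(1+3\eta)x.$$
Inequality (1) bounds the number of such points in $A_i$. $\square$

Put $\theta=1+5\eta$ and $x_j=\tau\theta^j$. If $|X|\ge L$, let $a\ge0$ be the least index with $F(x_a)\ge L$, and put $y=x_a/\theta^2$. Otherwise put $y=3t$.

**Lemma 9 (Opening).** *Every $p\in X\setminus S$ has $f(p)>y$. The set $Z(R)$ contains at least $y|G|$ points within $2r$ of $G$. In particular, $y|G|\le2t$.*

*Proof:* Every point of rank at most $\ell$ is in $S$, since $\kappa\ge1$. If $|X|<L$, all ranks are at most $3L/s$ by (1), so $S=X$. Otherwise suppose $f(p)\le y$. If $a\le2$, then $y\le\tau$ and $p\in S$ by Lemma 8. If $a>2$, then $y=x_{a-2}$, and Lemma 8 gives
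$$\mathrm{rank}(p)\le2F(x_{a-1})/s+\lambda\le3L/s\le\ell.$$
This proves the first claim.

The balls $B(p,2r)$ for $p\in G$ are disjoint. Each has more than $y$ points, because probes lie outside $S$. All these points are farther than $2R-2r\ge R$ from $C_0$, so they belong to $Z(R)$. $\square$

**Lemma 10 (Closing).** *With probability at least $0.95$, there is an admissible $D$ with $|X_c|\le(1+\epsilon)y$ for every $c\in D$.*

*Proof:* If $y>2t$, then $G=\emptyset$ and we take $D=\emptyset$. So assume $y\le2t$.

Since $1\le F(x_a)$ and $F\le n$, some $j\in[a,a+\log n]$ satisfies $F(x_{j+1})\le2F(x_j)$. Put $x=x_j$ and $\Phi=F(x)\ge L$. Then
$$(1+\eta)x\le\theta^{3+\log n}\,y\le e^{\epsilon/2}y\le(1+\epsilon)y. \tag{3}$$
In particular $x\le2y\le4t$, and $|G|\le4t/x$ by Lemma 9.

Write $Z=Z(r)$, and call $X_c\setminus Z$ the *core* of $c$. It lies in $B(c,r)$. If a core contains a point of density at most $x$, it has at most $x$ points. At least $\Phi-T$ points of density at most $x$ lie in cores. Hence at least $(\Phi-T)/x$ centers have a core with between $1$ and $x$ points.

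Call such a center $c$ *clean* if $|X_c\cap Z|\le\eta x$ and, in case $c$ is isolated, also $|B(c,3R)\cap Z|\le\eta x$. The sets $X_c$ are disjoint, and so are the balls $B(c,3R)$ around isolated centers. Each condition therefore excludes at most $T/(\eta x)$ centers, and the number of clean centers is at least
$$\frac{\Phi-T-2T/\eta}{x}\ge\frac{\Phi}{2x}.$$
Since there are at most $k$ centers, we also get
$$\Phi\le2kx\le8kt\le kL. \tag{4}$$
By (3), every clean center has $|X_c|\le(1+\epsilon)y$. It remains to find $4t/x$ clean centers that are all of one color or all free. Note that $x$ and the set of clean centers do not depend on the hash functions or labels.

*Case 1: at least $\Phi/(4x)$ clean centers are not isolated.* Then at least $\Phi/(8x)\ge4t/x$ of them have the same color.

*Case 2: at least $\Phi/(4x)$ clean centers are isolated.* Let $c$ be one of them. The ball $B(c,3R)$ meets no other core, so it consists of the core of $c$ and at most $\eta x$ further points. Consider any $p\in B(c,2R)$. We have $B(p,2r)\subseteq B(c,3R)$.

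- If $d(p,c)>3r$, then $B(p,2r)$ misses the core of $c$. Thus $f(p)\le\eta x\le y$, and $p\in S$ by Lemma 9.
- If $d(p,c)\le3r$, then $f(p)\le(1+\eta)x$. Since $(1+\eta)(1+3\eta)\le\theta$, Lemma 8 gives $\mathrm{rank}(p)\le2F(\theta x)/s+\lambda\le5\Phi/s$. Thus $p\in S$ whenever $u(p)\le\kappa L/\Phi$.

Call $c$ *uncut* if each of the $q$ hash functions is constant on $B(c,3r)$. If $c$ is uncut and the $q$ labels of this ball are all at most $\kappa L/\Phi$, then $B(c,2R)\subseteq S$, so $c$ is free. Given the hash functions, this condition on the labels has probability
$$\min\{1,\kappa L/\Phi\}^q=\min\Big\{1,\ \frac L\Phi\Big(\frac{kL}\Phi\Big)^{q-1}\Big\}\ge\frac L\Phi,$$
where we used (4) and $\Phi\ge L$.

By Lemma 4(a) and Markov's inequality, with probability at least $0.98$ there are at least $\Phi/(8x)$ uncut clean isolated centers. By Lemma 4(b), with probability at least $1-1/n$, no hash function gives the same value to the balls of two of them. Fix hash functions with both properties. The label conditions of these centers are then independent, and the expected number that hold is at least
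$$\frac{\Phi}{8x}\cdot\frac L\Phi=\frac{L}{8x}\ge\frac{10^6t}{8x}\ge10^4.$$
By Chebyshev's inequality, with probability at least $0.99$ the number that hold is at least $L/(16x)\ge4t/x$. $\square$

*Proof (of Theorem 1):* Assume the event of Lemma 10. Then the chosen $D$ satisfies $\sum_{c\in D}|X_c|\le(1+\epsilon)y|G|$, and $|C|\le k$.

We first show that every $p\in X\setminus S$ is within $9R$ of $C$. By Lemma 3(b), some probe $p'$ is within $2r\le R$ of $p$. If $d(p',C_0)>2R$, then $p'$ is within $4r$ of $G$ by maximality. Otherwise $p'$ is within $2R$ of some $c\in C_0$, and this $c$ is not free. So either $c\in C$, or $c$ has a neighbor of the other color, which is in $C$. In all cases $d(p,C)\le R+2R+6R$. It follows that $O$ is exactly the set of points of $X$ farther than $9R$ from $C$.

Let $W=Z(R)\cup\bigcup_{c\in D}X_c$. Then
$$|W|\le(1+\epsilon)t+(1+\epsilon)y|G|\le6t.$$
A point outside $W$ is within $R$ of its reference center, which remains open. Hence $O\subseteq W$, and the points outside $W$ cost at most $V$ in total. By Lemma 9, at least $y|G|$ points of $W$ are not in $O$. Therefore
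$$|O|\le(1+\epsilon)t+\epsilon y|G|\le(1+3\epsilon)t,$$
and the cost is at most $V+6t(9R)^z=O(V/\epsilon)$. Replacing $\epsilon$ by $\epsilon/3$ gives the stated guarantee.

Each $u(p)$ is uniform, so at every scale and for every partition we have $\mathbf E|S_i|\le\ell_0+\kappa\ell(1+\ln n)$. The expected total communication is thus
$$O\Big(\log\frac{n\Delta}{\epsilon}\cdot\Big(\frac{sk\log^3n}{\epsilon^2}+\frac{q^2\,k^{1-1/q}\,t\log^5n}{\epsilon}\Big)\Big).$$
This proves the theorem for shared coins, and for private coins when $s\le\log k$. When $s>\log k$ we have $k\le2k^{1-1/s}$, and Theorem 2 below applies with $g=0$. $\square$

### 3.3 A Variant for Exactly $t$ Outliers

If the sites send more points, the coordinator never has to close a center.

**Theorem 2.** *For every $g\ge0$ there is an $(O(\gamma),g,1)$-listing protocol without shared coins. Its communication is $O(sk\log n+t+kt/(g+1))$ for a random partition, and $O(s(k+t+kt/(g+1)))$ for an adversarial one.*

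*Proof:* Take $T=2t$ and $T_0$ as in Lemma 3. Let $m$ be the least integer exceeding $4t/((g+1)s)+\lambda$ for a random partition, or exceeding $2t/(g+1)$ for an adversarial one. Site $i$ sends:

- the message of Lemma 2;
- the set $S_i$ of the $km+T_0$ points with the largest distance to their $m$-th nearest point in $A_i$, counting the point itself (all of $A_i$ if it is smaller);
- $k+T_0$ probes from $A_i\setminus S_i$, chosen as before.

The coordinator sets $r=(V/t)^{1/z}$. By Lemma 3(a), every $p\in A_i\setminus S_i$ has $|B(p,2r)\cap A_i|\ge m$. Hence $|B(p,2r)|>2t/(g+1)$, by (1) in the random case.

Among the probes farther than $3r$ from $C_0$, the coordinator picks a maximal set $G$ with pairwise distances above $4r$. The balls of radius $2r$ around $G$ are disjoint subsets of $Z(r)$, and $|Z(r)|\le2t$. So $|G|\le g$. By Lemma 3(b), every point outside $S=\bigcup_iS_i$ is within $6r$ of $C=C_0\cup G$.

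The coordinator outputs $C$ and the $\min\{t,|S|\}$ points of $S$ farthest from $C$. This costs no more than discarding $O_0\cap S$, which costs at most $V+t(6r)^z=O(V)$. The communication bounds follow from the message sizes. $\square$

## 4 Lower Bounds

Fix any $\alpha,b\ge1$. Let $c_0$ be a sufficiently large absolute constant, and assume $k\ge c_0$. Put $n=\lceil1000bskt\rceil$ and $\beta=\lceil c_0\log(\alpha n)\rceil$.

All our inputs lie in intervals $I_1,\dots,I_K$ of the line, with $K\le n$. Each interval consists of $w\le n2^\beta$ consecutive integers, and neighboring intervals are separated by gaps of length $\lceil3\alpha nw^2\rceil$. A unit of communication is therefore $\Theta(\beta)$ bits.

**Fact 1.** *If all but at most $t$ points of $X$ lie in $k$ intervals, then a correct output satisfies $X\cap I_j\subseteq O$ for all but at most $k+g$ indices $j$.*

*Proof:* We have $\mathsf{OPT}\le nw^2$. If points from more than $k+g$ intervals are served, two points from different intervals share a center. This costs more than $\alpha nw^2$. $\square$

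### 4.1 Private Coins

**Theorem 3.** *Let $0\le g\le k/2$ and $t\ge c_0(g+1)sk^{1/s}$. Every private-coin $(\alpha,g,b)$-listing protocol for random partitions has communication $\Omega(k^{1-1/s}t/(g+1))$. The hidden constant does not depend on $\alpha$ or $b$.*

We first find a distribution on which the protocol is undecided among many intervals (Lemma 11). We then show that it pays for each of them (Lemma 12).

Let $K=k+g+1\le2k$, $w=2^\beta$ and $m=t/(2(g+1))$. For $x\in[m,2bt]^K$, let $\mu_x$ be the distribution in which each site holds each integer of $I_j$ independently with probability $x_j/(sw)$. The sets $Y_{ij}=A_i\cap I_j$ are then independent.

Call an outcome *legal* if the $A_i$ are disjoint and hold at most $n$ points in total. Conditioned on legality and on $X$, the partition is uniformly random. The expected number of points is at most $4bkt$, and two sites overlap with probability at most $K(2bt)^2/w$. So with probability at least $0.99$, the $A_i$ are disjoint and hold at most $n/2$ points in total.

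We run the protocol on all outcomes, except that a site with more than $n/2$ points sends a special symbol. Let $M_i$ be the message of site $i$. Let $E_j$ be the event that the outcome is legal, $|O|\le bt$, and $X\cap I_j\subseteq O$.

**Lemma 11.** *There is an $x$ such that $\Pr_{\mu_x}[E_j]\ge1/(2K)$ for at least $k/4$ indices $j$.*

*Proof:* Lemma 6 gives points $v_1,\dots,v_K\in\mathbb S^{k-g-1}$ with at least $g+1$ in every open hemisphere. By compactness, there is a $\delta>0$ such that every $v$ on the sphere has $\langle v,v_j\rangle\ge\delta$ for at least $g+1$ indices. Let $x_j(v)$ equal $2bt$ if $\langle v,v_j\rangle\le0$, equal $m$ if $\langle v,v_j\rangle\ge\delta$, and interpolate linearly in between. Define
$$\mathcal F_j=\{v:\Pr\nolimits_{\mu_{x(v)}}[E_j]\ge1/(2K)\}.$$
These sets are closed, because $\Pr_{\mu_x}[E_j]$ is a polynomial in $x$.

They cover the sphere. For any $v$, some $g+1$ intervals together hold $t/2$ points in expectation, and more than $t$ points with probability at most $e^{-t/6}$. By Fact 1, at least one $E_j$ occurs with probability at least $0.99\cdot\frac23-e^{-t/6}\ge\frac12$.

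Finally, no $\mathcal F_j$ contains an antipodal pair. If $\langle v,v_j\rangle\le0$, then $I_j$ holds $2bt$ points in expectation. The Chernoff bound gives $\Pr[E_j]\le e^{-bt/4}<1/(2K)$, since $t\ge c_0sk^{1/s}\ge c_0\ln k$. Thus $\mathcal F_j$ lies in an open hemisphere.

By Lemma 7, some $v$ lies in at least $(k-g+1)/2\ge k/4$ of the sets. $\square$

**Lemma 12.** *If $\Pr_{\mu_x}[E_j]\ge1/(2K)$, then $\sum_iI(Y_{ij};M_i)\ge k^{-1/s}m\beta/64$ under $\mu_x$.*

*Proof:* Among the sets $O'\subseteq I_j$ of size at most $bt$, let $\varphi_i(M_i)$ be one that maximizes $\Pr[Y_{ij}\subseteq O'\mid M_i]$. Put $p_i=\Pr[Y_{ij}\subseteq\varphi_i(M_i)]$.

Since the coins are private, the pairs $(Y_{ij},M_i)$ are independent over $i$. Conditioning on all messages and on the coordinator's coins fixes $O$, so
$$\Pr[E_j]\le\mathbf E\prod_i\Pr[Y_{ij}\subseteq\varphi_i(M_i)\mid M_i]=\prod_ip_i.$$
By AM–GM, $\sum_ip_i\ge s(2K)^{-1/s}\ge sk^{-1/s}/4$.

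Consider the event that $Y_{ij}\subseteq\varphi_i(M_i)$ and $|Y_{ij}|\ge m/(2s)$. By the Chernoff bound and $m/s\ge c_0k^{1/s}/2$, its probability is at least
$$p_i-e^{-m/(8s)}\ge p_i-k^{-1/s}/8.$$
If $Y_{ij}$ were independent of $M_i$, a union bound over the subsets of $\varphi_i(M_i)$ of size $\lceil m/(2s)\rceil$ would bound its probability by
$$(bt\cdot2bt/w)^{\lceil m/(2s)\rceil}\le2^{-\beta m/(4s)}.$$
Lemma 5, summed over $i$, now gives
$$\sum_iI(Y_{ij};M_i)\ge k^{-1/s}m\beta/32-s\ge k^{-1/s}m\beta/64. \qquad\square$$

*Proof (of Theorem 3):* Take $x$ from Lemma 11. Lemmas 5 and 12 give $\sum_iH(M_i)\ge k^{1-1/s}m\beta/256$, which is at least $2s$.

It remains to restrict to legal inputs. Given any $A_i$ with at most $n/2$ points, and the coins of site $i$, the outcome is legal with probability at least $0.99-2btn/w\ge1/2$. Hence
$$H(M_i)\le1+\mathbf E\big[|M_i|\,\mathbf 1_{|A_i|\le n/2}\big]\le1+2\,\mathbf E\big[|M_i|\,\mathbf 1_{\rm legal}\big].$$
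Summing over $i$, some legal $X$ requires $\Omega(k^{1-1/s}m\beta)$ bits in expectation. $\square$

### 4.2 Shared Coins

**Theorem 4.** *Let $s\ge2$. Even with shared coins, an $(\alpha,0,b)$-listing protocol has communication*

*(a) $\Omega(kt)$ for random partitions, if $b=1$;*

*(b) $\Omega(sk+t)$ for random partitions, if $2b\le s\le t$;*

*(c) $\Omega(skt)$ for adversarial partitions.*

Divide each interval into *slots* of $2^\beta$ integers. We first draw a *pattern*, which specifies the occupied slots and the site holding each. We then place one independent uniform point in each occupied slot. Let $P_i$ be the set of slots held by site $i$.

In each construction the pattern marks some intervals as *targets*. For $e\in P_i$, let $\pi_e$ be the probability, given $P_i$, that $e$ lies in a target. Let $p_e$ be the probability, given $P_i$ and given that $e$ lies in a target, that the output is correct and lists the point in $e$. Set $p_e=0$ if $\pi_e=0$. Then $\sum_{e\in P_i}\pi_ep_e$ is the expected number, given $P_i$, of target points of site $i$ that are listed in a correct output.

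**Lemma 13.** $\mathbf E\big[|M_i|\,\big|\,P_i\big]\ge\sum_{e\in P_i}(p_e\beta-1)$.

*Proof:* Fix $P_i$ and $e\in P_i$ with $\pi_e>0$. A decoder who knows $M_i$ and the shared coins samples the other sites' inputs, conditioned on $P_i$ and on $e$ lying in a target. It then completes the protocol. A correct output contains only points of $X$, so the decoder recovers the point in $e$ with probability at least $p_e$. This point is uniform among $2^\beta$ values, and the points in different slots are independent. Apply Lemma 5 conditionally on the shared coins, and average. $\square$

*Proof (of Theorem 4):* Write $\Sigma=\sum_i\mathbf E\sum_{e\in P_i}p_e$. By Lemma 13, the expected communication is at least $\beta\Sigma-|X|$ bits.

(a) Take $K=k+1$ intervals of $t+1$ slots each, and let $N=K(t+1)$. Leave one uniformly random slot empty, and partition the others at random. The target is the interval with the empty slot. Every other interval has more than $t$ points, so by Fact 1 a correct output lists all $t$ target points.

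By Chebyshev's inequality, all sites have $|P_i|\le3N/4$ with probability at least $1-16/N$. Given such a $P_i$, the empty slot is uniform outside $P_i$, so $\pi_e\le4/K$. Hence $(4/K)\Sigma\ge(2/3-16/N)t\ge t/2$. The communication is at least $\beta Kt/8-N=\Omega(kt\beta)$ bits.

(b) Take $k+t$ intervals of $s$ slots each, and choose $t$ of them uniformly as targets. Occupy one uniformly random slot in each target and all slots of the other $k$ intervals. Partition the occupied slots at random. A correct output lists the whole content of at least $t$ intervals, of which at most $bt/s\le t/2$ are full. So it lists at least $t/2$ target points. In expectation, at least $t/3$ target points are listed in a correct output, and thus $\Sigma\ge t/3$.

Let $\nu_i\sim\mathrm{Bin}(t,1/s)$ count the target points at site $i$, and put $\bar\nu_i=\mathbf E[\nu_i\mid P_i]$. Let $J_i$ be the number of intervals in which site $i$ holds exactly one slot. Only slots in these intervals can lie in targets, so by symmetry every nonzero $\pi_e$ equals $\bar\nu_i/J_i$.

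Since $t\ge s$, we have $\mathbf E\bar\nu_i^2\le\mathbf E\nu_i^2\le2(t/s)^2$, and hence
$$\mathbf E[\nu_i\mathbf 1_{\bar\nu_i>40t/s}]\le t/(20s).$$
Each full interval contributes to $J_i$ with probability $(1-1/s)^{s-1}>1/3$, independently of the others and of $\nu_i$. As $k\ge c_0$, this gives
$$\mathbf E[\nu_i\mathbf 1_{J_i<k/10}]\le t/(20s).$$
So in expectation at least $t/3-t/10\ge t/5$ correctly listed target points come from sites with $\bar\nu_i\le40t/s$ and $J_i\ge k/10$. At such sites $\pi_e\le400t/(sk)$. Hence $\Sigma\ge sk/2000$. Since $|X|=sk+t$, the communication is $\Omega((sk+t)\beta)$ bits.

(c) Take $k+1$ intervals. In each, reserve $t$ slots for every site and keep $\lfloor bt\rfloor+1$ spare slots. Fix $i$, and give site $i$ its reserved slots. Choose one uniformly random target, and give a second site the spare slots of all other intervals. Leave the remaining slots empty.

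By Fact 1, a correct output lists all target points, so $p_e\ge2/3$ for every $e\in P_i$. By Lemma 13, site $i$ sends $\Omega(kt\beta)$ bits in expectation when it holds its reserved slots. Its message does not depend on the other sites' inputs. Giving all sites their reserved slots at once therefore costs $\Omega(skt\beta)$ bits. $\square$

Theorems 1–4 establish Table 1. For its second row, Theorem 3 gives the lower bound when $t\ge c_0sk^{1/s}$. For smaller $t$ the term $sk$ dominates up to a constant factor, and Theorem 4(b) applies.
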